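# Tight Analyses of Multi-Way Branching Decision Tree Boosting with the Square-Root Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far Hatano's bounds on decision tree boosting can be improved for two classes and the square-root pseudo-entropy. Fix the number of branches $K\ge2$ and the advantage $0<\gamma<1$, and let $\alpha=\ln(1/(1-\gamma))/\ln K$. Hatano's Weight Distribution Game bounds the training error after $t$ steps by $O(t^{-\alpha})$.

We first consider the best tree. For every two-class pseudo-entropy, the weak hypothesis assumption implies that some tree with at most $t$ internal nodes has error $O(t^{-\alpha}(\ln t)^{-(1+\alpha)/2})$. For the square-root pseudo-entropy we construct samples on which no tree does better.

We then consider the top-down algorithm with the square-root pseudo-entropy. Its worst-case error is $\Theta(t^{-\alpha})$ for $K\ge3$, but $\Theta(t^{-\alpha}(\ln t)^{-\kappa})$ for $K=2$, with an explicit $\kappa=\kappa(\gamma)\in(0,1/2)$. The binary rate also holds for Hatano's multi-way algorithm. For $K=2$, expanding the leaf with the most errors raises $\kappa$ to $(1+\alpha)\kappa$, and no other way of choosing leaves does better.

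## 1 Introduction

Kearns and Mansour [8] explained top-down decision tree learning as a form of boosting. Their strongest guarantee uses the square-root criterion $G_{\rm sq}(q_1,q_2)=2\sqrt{q_1q_2}$. Takimoto and Maruoka [11] extended the analysis to $K$-way trees and general pseudo-entropies. Mansour and McAllester [9] extended it to trees whose nodes have different numbers of branches.

Hatano [7] sharpened both extensions by means of the *Weight Distribution Game*. In each round the heaviest leaf loses a $\gamma$ fraction of its weight, and an adversary divides the rest among the children. Hatano proved that equal division is the adversary's best strategy. The value of the game after $t$ rounds is therefore $\Theta(t^{-\alpha})$, where

$$\rho=1-\gamma,\qquad \alpha=\frac{\ln(1/\rho)}{\ln K}.$$

His bounds of $(1/\log K)(1/\varepsilon)^{\log K/\gamma}$ steps for $K$-way trees, and of error $s^{-\gamma}$ for multi-way trees with $s$ leaves, are convenient estimates of such game values.

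The game leaves two questions open. Its weights are only upper bounds on the error, so can a real sample force the game value on the algorithm? And if so, can some other tree do better?

We answer both questions for two classes and $G_{\rm sq}$, with $K$ and $\gamma$ fixed. In each case below, the worst-case training error with $t$ internal nodes is $\Theta(t^{-\alpha}(\ln t)^{-b})$, and the table gives $b$.

| Tree | $K=2$ | $K\ge3$ |
|---|---|---|
| Output of the top-down algorithm | $\kappa$ | $0$ |
| Same splitting rule, best choice of leaves | $(1+\alpha)\kappa$ | $0$ |
| Best tree over the hypothesis class | $(1+\alpha)/2$ | $(1+\alpha)/2$ |

The number $\kappa\in(0,1/2)$ is given by

$$\frac1{2\kappa}=1+\frac{(\omega-p)^2}{p(1-p)},\qquad p=\frac1{1+\alpha},\qquad \omega=\frac{\sqrt{1-\rho^2}}{\operatorname{arcosh}(1/\rho)}.\tag{1}$$

For example, take $K=2$ and $\gamma=1/2$. The game gives $1/t$, while the three rows give $1/(t\ln^{b}t)$ with $b\approx0.455$, $b\approx0.910$ and $b=1$.

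The upper bound in the last row holds for *every* two-class pseudo-entropy. Thus, with two classes, the game value is never tight for the best tree, and the last row is the largest improvement that holds for all pseudo-entropies. This upper bound is an existence statement, and we make no claim about running time. The rates in the first two rows are proved for $G_{\rm sq}$ only.

The differences come from a quantity that the game ignores. The error of a leaf is its weight times $e^{-|L|}$, where $L$ is half the log-odds of the two classes. Along a path, $L$ performs a random walk, which the adversary would like to keep near zero. With three or more branches he can steer the walk while dividing weights equally. With two branches he must divide them unequally and pay for it, and $\kappa$ is the outcome of this trade-off. A learner that uses the weak hypothesis assumption on other distributions can prevent steering altogether.

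The closest earlier lower bound that we know is the majority example of Kearns and Mansour [8]. It concerns binary hypotheses and determines the exponent of the tree size up to a constant factor. Our results determine the size itself up to a constant factor.

Several of our tools are borrowed.

- Replacing an exponential bound by a central-limit estimate is in the spirit of Freund's boosting by majority [4].
- Section 3 uses the minimax view of boosting [5], confidence-rated hypotheses [10], exponential tilting [3], and converging stopping boundaries from sequential testing [1].
- Exponents below $1/2$ for controlled walks were found by Gurel-Gurevich, Peres and Zeitouni [6]. Armstrong and Zeitouni [2] studied them by comparison with a parabolic equation, a method we follow in Section 5. Their controller chooses the step distribution of a martingale, whereas ours buys drift.
- The power substitution that linearizes our equation is of Hopf–Cole type, as in [12].

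## 2 Preliminaries

A *sample* $S$ is a finite collection of positive and negative examples, with repetitions allowed. Training error is measured under the uniform distribution on $S$. We are given a set $H$ of hypotheses with range $[K]=\{1,\dots,K\}$. Branches may be empty.

**Definition 1** ([11]). A two-class *pseudo-entropy* is a concave function $G(q_1,q_2)$ on probability vectors such that $\min(q_1,q_2)\le G\le1$, and $G=0$ exactly when $q_1q_2=0$. For class masses $P,Q\ge0$ we write
$$\Phi(P,Q)=(P+Q)\,G\Big(\frac P{P+Q},\frac Q{P+Q}\Big),\qquad \Phi(0,0)=0.$$

If $h$ divides masses $(P,Q)$ into $(P_j,Q_j)_{j\in[K]}$, its *gain* is $\Phi(P,Q)-\sum_j\Phi(P_j,Q_j)$.

**Definition 2.** The pair $(S,H)$ is a *$\gamma$-instance* for $G$ if, for every distribution on $S$, some $h\in H$ has gain at least $\gamma\Phi(P,Q)$, where $P,Q$ are the class masses of that distribution.

This is the $\gamma$-weak hypothesis assumption of [7, 11], restricted to the sample. In our constructions the instance space consists of the sample points, so the full assumption holds.

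Throughout, $0<\gamma<1$ and $p=1/(1+\alpha)$. Note that
$$K^{1-p}\rho^p=1,\qquad \rho/K=K^{-1/p},\qquad 1/p-1=\alpha.$$
Positive constants $c,C$ and implied constants depend only on $K$, $\gamma$ and $G$. We take $t$ sufficiently large. The samples in lower bounds may depend on $t$.

For a node $v$, let $P_v,Q_v$ be the masses of the positive and negative examples that reach it. The node is *pure* if $P_vQ_v=0$. Its *error* is $e_v=\min(P_v,Q_v)$, and the training error $\hat\epsilon(T)$ is the sum of the errors of the leaves of $T$.

A tree is *greedy* if every internal node carries a hypothesis of maximum gain at that node. The algorithm **TOPDOWN** builds a greedy tree by expanding, $t$ times, a leaf with the largest $\Phi(P_v,Q_v)$.

An *antichain* is a set of nodes none of which is an ancestor of another. Since $\min$ is superadditive, we have the following.

**Fact 1.** Let $T$ be a pruning of a tree $T^*$, and let $\mathcal A$ be an antichain of $T^*$. Then $\hat\epsilon(T)$ is at least the sum of $e_v$ over those $v\in\mathcal A$ that are not internal in $T$. In particular, if $T$ has at most $t$ internal nodes and $|\mathcal A|\ge2t$, then $\hat\epsilon(T)\ge t\min_{v\in\mathcal A}e_v$.

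We also use a standard consequence of the Berry–Esseen theorem.

**Fact 2.** Let $\Sigma_i$ be a sum of $i\ge1$ i.i.d. variables bounded in absolute value by $A$, each with variance at least $V>0$. Then $\Pr[\Sigma_i\in J]\le C_{A,V}(|J|+1)/\sqrt i$ for every interval $J$.

The *split* of a hypothesis at an impure node is the pair $(a,b)$ of its distributions on the positive and on the negative examples there. Put
$$r_j=\sqrt{a_jb_j},\qquad \ell_j=\tfrac12\ln(a_j/b_j),\qquad B(a,b)=\sum_jr_j.$$
The *weight* and *position* of a node are
$$W_v=\sqrt{P_vQ_v},\qquad L_v=\tfrac12\ln(P_v/Q_v).$$
Then $e_v=W_ve^{-|L_v|}$ at impure nodes. Child $j$ has weight $r_jW_v$ and position $L_v+\ell_j$. For $G_{\rm sq}$ we have $\Phi=2W$, and the relative gain of a split is $1-B(a,b)$.

The function $B$ is concave. If $\Delta=a-b\ne0$ and all entries are positive, then $B(a+\lambda\Delta,b-\lambda\Delta)$ is strictly decreasing for small $\lambda\ge0$. We call this operation *pushing the split apart*.

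Any numbers $\ell_j$ with $\sum_je^{\ell_j}=\sum_je^{-\ell_j}=K/\rho$ define an *equal split*, namely $a_j=(\rho/K)e^{\ell_j}$ and $b_j=(\rho/K)e^{-\ell_j}$. It has $r_j=\rho/K$ for all $j$.

**Lemma 1.** Let $B(a,b)\le\rho$. Suppose that each example contains a string in $[K]^m$, with letter frequencies $a$ if the example is positive and $b$ if it is negative. If $H$ contains the $m$ coordinates of the string, then $(S,H)$ is a $\gamma$-instance for $G_{\rm sq}$.

*Proof.* Under any distribution containing both classes, the splits of the coordinates average to $(a,b)$. By concavity, one of them has $B\le\rho$. For a distribution on one class there is nothing to prove. □

## 3 The Best K-Way Branching Decision Trees

**Theorem 2.** Let $G$ be any two-class pseudo-entropy and let $K\ge2$. Every $\gamma$-instance has a tree with at most $t$ internal nodes and training error $O(t^{-\alpha}(\ln t)^{-(1+\alpha)/2})$.

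**Theorem 3.** For every $K\ge2$ there is a $\gamma$-instance for $G_{\rm sq}$ on which every tree with at most $t$ internal nodes has training error $\Omega(t^{-\alpha}(\ln t)^{-(1+\alpha)/2})$.

### 3.1 The upper bound

We use two lemmas, both proved in the next subsection. The first replaces $G$ by a power function.

**Lemma 4.** There is $\beta\in[0,1]$, depending only on $G$, with the following property. In every $\gamma$-instance and under every distribution containing both classes, some $h\in H$ has a split with
$$\sum_{j:\,a_jb_j>0}a_j^\beta b_j^{1-\beta}\le\rho.$$

For $0<\beta<1$, put $y(x)=1-\beta$ on positive examples and $y(x)=-\beta$ on negative ones. Let $y_0=\min(\beta,1-\beta)$.

A *block* is a tree over $H$ of depth one or two with a real score at each leaf. We write $\sigma(x)$ for the score of the leaf reached by $x$.

**Lemma 5.** Let $0<\beta<1$. There is a constant $R$ such that every $\gamma$-instance has a random block, with scores in $[-2R,2R]$, satisfying
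$$\mathbb E\,e^{-y(x)\sigma(x)}\le\bar K^{-\alpha}\qquad\text{for every }x\in S.$$
Here $\bar K\in[K,K^2]$ is the expected number of leaves of the block.

*Proof of Theorem 2.* We may assume that $S$ contains both classes.

Suppose first that $\beta=1$; the case $\beta=0$ is symmetric. Expand impure nodes for $n$ levels, using Lemma 4. At each expansion the impure children receive at most a $\rho$ fraction of the positive mass, so at least one child is pure. The error is at most $\rho^n$, and there are at most $n(K-1)^n$ internal nodes. This gives error $O(t^{-\alpha'})$ for some $\alpha'>\alpha$.

Now let $0<\beta<1$, and put $\bar\rho=\bar K^{-\alpha}\in[\rho^2,\rho]$. Fix $\Lambda$ with $e^{-y_0\Lambda}=\rho^2/2$, and draw $n$ independent blocks from Lemma 5.

A *stage-$i$ node* is a sequence consisting of one leaf from each of the first $i$ blocks. Its score is the sum of their scores. Starting at stage $0$, attach block $i+1$ to a stage-$i$ node if $i<n$ and its score has absolute value at most $\Lambda(n-i)$. Otherwise make the node a leaf and label it by the sign of its score.

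*Size.* Define a random variable $Y$ by
$$\Pr[Y\in J]=\mathbb E[\text{number of leaves of the block with score in }J]\,/\,\bar K.$$
By independence, the expected number of stage-$i$ nodes with score in $J$ is $\bar K^i\Pr[Y_1+\dots+Y_i\in J]$, where the $Y_k$ are independent copies of $Y$.

By Markov's inequality, each example has $y(x)\sigma(x)\ge\frac12\ln(1/\rho)$ with probability at least $1-\sqrt\rho$. Apply this to one example of each class. It follows that each of the events $Y\ge\frac12\ln(1/\rho)$ and $Y\le-\frac12\ln(1/\rho)$ has probability at least $(1-\sqrt\rho)/K^2$. So the variance of $Y$ is bounded below. By Fact 2, the expected number of internal nodes is at most
$$C\sum_{i<n}\bar K^i\,\frac{n-i}{\sqrt{i+1}}=O(\bar K^n/\sqrt n).$$

*Error.* Fix $x$. Let $Z=y(x)\sigma(x)$, and let $\Sigma_i$ be the sum of the values of $Z$ in the first $i$ blocks. We claim that
$$\Pr[\Sigma_i\le-z]\le Ce^{-z}\bar\rho^{\,i}/\sqrt i\qquad(z\ge0,\ i\ge1).\tag{2}$$

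Put $m=\mathbb Ee^{-Z}\le\bar\rho$, and tilt the law of $Z$ by the density $e^{-Z}/m$. Marking the tilted law with a tilde, we have
$$\Pr[\Sigma_i\le-z]=m^i\,\tilde{\mathbb E}[e^{\Sigma_i};\Sigma_i\le-z].$$
Let $V=e^{-4R}(\rho^{-1}-\rho^{-1/2})^2$. If the tilted variance of $Z$ is at least $V$, then (2) follows by summing Fact 2 over unit intervals. Otherwise, since $\exp$ is $e^{2R}$-Lipschitz on $[-2R,2R]$,
$$\rho^{-1}\le 1/m=\tilde{\mathbb E}e^Z\le e^{\tilde{\mathbb E}Z}+e^{2R}\sqrt V.$$
Hence $\tilde{\mathbb E}Z\ge\frac12\ln(1/\rho)$. Chebyshev's inequality then bounds the tilted probability of $\Sigma_i\le0$ by $O(1/i)$, and (2) holds again.

If $x$ is misclassified, then $\Sigma_i\le-y_0\Lambda(n-i)$ for some $1\le i\le n$. By (2) and the choice of $\Lambda$, this has probability at most
$$C\bar\rho^{\,n}\sum_{i=1}^n2^{-(n-i)}/\sqrt i=O(\bar\rho^{\,n}/\sqrt n).$$

Some outcome has both size and error at most three times their expectations, and relabelling leaves by majority cannot increase the error. Take the largest $n$ for which the size bound is at most $t$. Then $n=\Theta(\ln t)$ and $\bar K^n=\Theta(t\sqrt{\ln t})$. The error is $O((t\sqrt{\ln t})^{-\alpha}/\sqrt{\ln t})$, as required. □

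### 3.2 Power functions and random blocks

*Proof of Lemma 4.* The function $\Phi$ is concave, homogeneous and nonnegative, so it is nondecreasing in each argument. Thus $\psi(z)=\ln\Phi(e^z,1)$ is nondecreasing, and $\psi(z)-z=\ln\Phi(1,e^{-z})$ is nonincreasing.

For $\eta>0$, let $z_\eta$ minimize $\psi(z)+\eta z^2$, and put $\beta_\eta=-2\eta z_\eta$. Then
$$\psi(z_\eta+w)-\psi(z_\eta)\ge\beta_\eta w-\eta w^2\qquad\text{for all }w.$$
Letting $w\to0$ from each side shows that $\beta_\eta\in[0,1]$. Fix a sequence $\eta\to0$ along which $\beta_\eta$ converges, and call the limit $\beta$.

Given a distribution, rescale its two classes so that their odds are $e^{z_\eta}$. This changes no split. Definition 2 gives a hypothesis with $\sum_j\Phi(e^{z_\eta}a_j,b_j)\le\rho\,\Phi(e^{z_\eta},1)$. With $w_j=\ln(a_j/b_j)$, it follows that
$$\sum_{j:\,a_jb_j>0}b_j\exp(\beta_\eta w_j-\eta w_j^2)\le\rho.$$
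There are finitely many functions from $S$ to $[K]$, so one hypothesis works for infinitely many $\eta$ in the sequence. Pass to the limit. □

To prove Lemma 5 we must bound the scores without any loss in the rate. We will pay for clipping a score by not expanding the clipped branch.

*Proof of Lemma 5.* Choose $R$ so that $\zeta=e^{-y_0R/2}$ satisfies $\zeta\le\rho$ and $4\zeta\le\alpha\rho^2/K^2$. Consider pairs $(h,\sigma)$ with $h\in H$ and $\sigma\in[-R,R]^K$. Call branch $j$ *saturated* if $|\sigma_j|=R$. Let $\chi(h,\sigma)$ be $1$ if some branch is saturated, and $0$ otherwise.

We first show that for every distribution on $S$, some pair satisfies
$$\mathbb E_x\,e^{-y(x)\sigma_{h(x)}}\le\rho+\zeta^2\chi(h,\sigma).\tag{3}$$
If only one class is present, set all scores to $R$ or all to $-R$. Otherwise take $h$ from Lemma 4. The contribution of branch $j$ is $P_je^{-(1-\beta)\sigma_j}+Q_je^{\beta\sigma_j}$. By the weighted AM–GM inequality, its infimum over real $\sigma_j$ is $(P_j/\beta)^\beta(Q_j/(1-\beta))^{1-\beta}$. These infima sum to at most
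$$\rho\,(P/\beta)^\beta(Q/(1-\beta))^{1-\beta}\le\rho(P+Q)=\rho.$$
Clip each minimizer, which may be infinite, to $[-R,R]$. A clipped branch becomes saturated, and its contribution exceeds the infimum by at most $\zeta^2(P_j+Q_j)$. This proves (3).

The payoff $e^{-y(x)\sigma_{h(x)}}-\zeta^2\chi$ is bounded and lower semicontinuous on a compact set of pairs, and $S$ is finite. By the minimax theorem there is a distribution $\nu$ on pairs such that, with $\delta=\mathbb E_\nu\chi$,
$$\mathbb E_\nu\,e^{-y(x)\sigma_{h(x)}}\le\rho_1:=\rho+\delta\zeta^2\qquad\text{for every }x\in S.$$

Draw $(h,\sigma)$ and $(h',\sigma')$ independently from $\nu$, and put $h$ at the root of the block. A saturated branch $j$ becomes a leaf with score $\sigma_j/2$. Every other branch $j$ is expanded by $h'$, with leaf scores $\sigma_j+\sigma'_k$. Then $K\le\bar K\le K^2-\delta$.

Fix $x$ and let $Z=y(x)\sigma_{h(x)}$. Condition on $(h,\sigma)$. If $x$ enters an unsaturated branch, the conditional expectation of $e^{-y(x)\sigma(x)}$ is at most $\rho_1e^{-Z}$. If it enters a saturated branch, then $|Z|\ge y_0R$, and so
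$$e^{-y(x)\sigma(x)}=e^{-Z/2}\le\zeta e^{-Z}+\zeta\le\rho_1e^{-Z}+\zeta.$$
The second case has probability at most $\delta$. Therefore
$$\mathbb Ee^{-y(x)\sigma(x)}\le\rho_1^2+\delta\zeta\le\rho^2+4\delta\zeta.$$
Finally, since $\rho K^\alpha=1$,
$$(\rho^2+4\delta\zeta)\bar K^\alpha\le\exp\big(\delta(4\zeta/\rho^2-\alpha/K^2)\big)\le1.\qquad□$$

### 3.3 The lower bound

*Proof of Theorem 3.* Take an equal split $(a,b)$ in which $\lfloor K/2\rfloor$ of the steps $\ell_j$ equal some $\ell>0$ and equally many equal $-\ell$. If $K$ is odd, the remaining step is $0$. A suitable $\ell$ exists by continuity.

By the central binomial estimate, at least $cK^n/\sqrt n$ sequences in $[K]^n$ have $|\ell_{j_1}+\dots+\ell_{j_n}|\le\ell$. Let $n$ be the least positive integer with $cK^n/\sqrt n\ge2t$. Then $K^n=O(t\sqrt{\ln t})$.

Push $(a,b)$ slightly apart and approximate it by a rational pair $(a',b')$ with $B(a',b')\le\rho$. For a large suitable $m$, let the positive examples be all strings in $[K]^m$ with frequencies $a'$, and the negative examples all strings with frequencies $b'$. Repeat examples so that each class has mass $1/2$. Let $H$ be the set of coordinates. By Lemma 1 this is a $\gamma$-instance.

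If $m$ is large enough and $(a',b')$ is close enough to $(a,b)$, then any $n$ distinct coordinates take the values $j_1,\dots,j_n$ with class masses at least $\frac14\prod_ia_{j_i}$ and $\frac14\prod_ib_{j_i}$.

Let $T$ have at most $t$ internal nodes. We may assume that no path repeats a coordinate. Extend $T$ by fresh coordinates until it is complete to depth $n$. At least $2t$ nodes at this depth have error at least $\frac14e^{-\ell}(\rho/K)^n$. By Fact 1,
$$\hat\epsilon(T)=\Omega(tK^{-(1+\alpha)n})=\Omega\big(t^{-\alpha}(\ln t)^{-(1+\alpha)/2}\big).\qquad□$$

## 4 Top-Down Learning with Three or More Branches

From now on $G=G_{\rm sq}$.

**Theorem 6.** Let $K\ge3$. On every $\gamma$-instance, **TOPDOWN** has error $O(t^{-\alpha})$. On some $\gamma$-instance, every greedy tree with at most $t$ internal nodes has error $\Omega(t^{-\alpha})$.

### 4.1 Analysis

The upper bound follows from Hatano's game [7]. We give a Kraft-type proof because we need its ingredients in Section 5. Let $\mathrm{Band}(M)$ be the set of nodes with $\rho M<W_v\le M$.

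**Lemma 7.** Suppose that every split in a tree has $\sum_jr_j\le\rho$ and $\sum_jr_j^p\le1$. Then each band is an antichain, every antichain has $\sum_vW_v^p\le1$, and $O(M^{-p})$ nodes have weight at least $M$.

*Proof.* The first two claims follow from the two hypotheses, respectively. Hence $\mathrm{Band}(M\rho^{-k})$ has at most $(M\rho^{1-k})^{-p}$ nodes. Sum over $k\ge0$. □

In a greedy tree on a $\gamma$-instance, every split has $\sum_jr_j\le\rho$. Hölder's inequality gives $\sum_jr_j^p\le K^{1-p}\rho^p=1$, so Lemma 7 applies.

Let $M$ be the largest leaf weight after $t$ steps of **TOPDOWN**. All $t$ internal nodes have weight at least $M$, so
$$M=O(t^{-1/p}).\tag{4}$$
The error is at most the total leaf weight, which is at most $M^{1-p}=O(t^{-\alpha})$.

For lower bounds we let the adversary choose a split at each node. A *plan* is an infinite $K$-ary tree whose nodes carry splits with positive entries and $B=\rho$. Giving the root masses $(1/2,1/2)$ determines the masses of all nodes. The next lemma, proved in Section 4.2, turns a plan into a sample.

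**Lemma 8.** Let $K\ge2$. For every plan and every depth $d$, there is a $\gamma$-instance with hypotheses $h_v$, one for each node $v$ of depth less than $d$, such that the tree carrying $h_v$ at $v$ has two properties.

1. At each internal node $v$, the hypothesis $h_v$ is the unique one of maximum gain.
2. All class masses are within a factor of $2$ of those in the plan.

We always take $d\ge t$, and large enough to include all nodes under discussion. Every greedy tree with at most $t$ internal nodes is then a pruning of this tree.

*Proof of Theorem 6.* It remains to prove the lower bound. By continuity, there are $u>w>0$ with
$$\sinh u=(K-1)\sinh w,\qquad \cosh u+(K-1)\cosh w=K/\rho.$$
The steps $(u,-w,\dots,-w)$ define an equal split. Since $K\ge3$, we have $\sinh((K-1)w)>(K-1)\sinh w$, so $u<(K-1)w$. The average step is therefore negative.

Let the plan use this split when $L_v\ge0$ and its mirror image when $L_v<0$. Let $L_n$ be the position at depth $n$ along a uniformly random path. Choose $\lambda>0$ so small that $\frac1K(e^{\lambda u}+(K-1)e^{-\lambda w})=1-c$ with $c>0$. Treating the cases $|L_n|\ge u$ and $|L_n|<u$ separately gives
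$$\mathbb Ee^{\lambda|L_{n+1}|}\le(1-c)\,\mathbb Ee^{\lambda|L_n|}+e^{2\lambda u}.$$
So $\mathbb Ee^{\lambda|L_n|}$ is bounded, and at least half of the nodes at every depth have $|L_v|\le C$. At depth $n$, each of these has error $\Omega((\rho/K)^n)$.

Take the least $n$ with $K^n\ge4t$. Lemma 8 and Fact 1 give error $\Omega(tK^{-(1+\alpha)n})=\Omega(t^{-\alpha})$. □

The lower bounds in Theorems 3 and 6 also apply to the $N$-class setting of [7]. Use a target that takes only two values, and the pseudo-entropy $\min\{1,2\sum_{i<j}\sqrt{q_iq_j}\}$.

### 4.2 From plans to samples

*Proof of Lemma 8.* Choose $\rho'<\rho$ close to $\rho$. Push apart each split in the first $d$ levels until it has $B=\rho'$, and call the result $(a^v,b^v)$. This changes the masses arbitrarily little. Also choose a rational pair $(a^0,b^0)$ with $\rho'<B(a^0,b^0)<\rho$.

Generate an example as follows. Draw its label uniformly. Given the label, draw two things independently:

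- a uniformly random string of a fixed suitable length, with frequencies $a^0$ for a positive label and $b^0$ for a negative one;
- a path of length $d$, which at node $v$ chooses a branch according to $a^v$ for a positive label and $b^v$ for a negative one.

For $v$ on the path, let $h_v$ be the branch taken. For $v$ off the path, draw $h_v$ independently from $(a^v+b^v)/2$. The example is the record of the string and all values $h_v$. Let $H$ consist of the coordinates of the string and the $h_v$. By Lemma 1, any sample of such records is a $\gamma$-instance.

Consider the splits at a node $w$. The hypothesis $h_w$ has $B=\rho'$. Each coordinate has $B=B(a^0,b^0)>\rho'$. If $v$ is a proper ancestor of $w$, then $h_v$ is constant and has $B=1$.

For any other $v\ne w$, let $\lambda_+,\lambda_-<1$ be the probabilities that a positive or a negative example at $w$ passes through $v$. The split of $h_v$ is a convex combination of $(a^v,b^v)$, $(b^v,b^v)$ and $(a^v,a^v)$, in which the last two have coefficients $(1-\lambda_+)/2$ and $(1-\lambda_-)/2$. Those two have $B=1$, so concavity gives $B>\rho'$.

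Thus $h_w$ is the unique maximizer at $w$. These finitely many strict inequalities survive when the distribution is replaced by a close rational one with the same support. A rational distribution is uniform on a sample with repetitions. □

## 5 Top-Down Learning with Binary and Multi-Way Branching

In this section $\alpha$, $p$ and $\kappa$ take their values for two branches. Let **TOPDOWN-E** be the variant of **TOPDOWN** that always expands a leaf with the largest error $e_v$.

**Theorem 9.** For binary hypotheses and $G_{\rm sq}$, the following hold over $\gamma$-instances.

1. The worst-case error of **TOPDOWN** after $t$ steps is $\Theta(t^{-\alpha}(\ln t)^{-\kappa})$.
2. **TOPDOWN-E** has error $O(t^{-\alpha}(\ln t)^{-(1+\alpha)\kappa})$. On some $\gamma$-instance, every greedy tree with at most $t$ internal nodes has error $\Omega(t^{-\alpha}(\ln t)^{-(1+\alpha)\kappa})$.

Hatano's **TOPDOWN-M** builds a tree with $s$ leaves from hypotheses with $k\le K$ values. It expands the heaviest leaf by a hypothesis that maximizes the gain divided by $\lceil\log_2k\rceil$, subject to a size restriction that never excludes binary hypotheses.

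**Theorem 10.** Fix $K\ge2$, and consider instances whose binary hypotheses alone form a $\gamma$-instance for $G_{\rm sq}$. The worst-case error of **TOPDOWN-M** on these instances is $\Theta(s^{-\alpha}(\ln s)^{-\kappa})$.

### 5.1 Analysis

Call a split with $2\le k\le K$ branches *admissible* if $B\le1-\gamma\lceil\log_2k\rceil$. All three algorithms use only admissible splits at impure nodes.

For $k=2$ we have $\sum_jr_j^p\le1$, with equality only at $r_1=r_2=\rho/2$. For $k\ge3$, put $i=\lceil\log_2k\rceil\ge2$. An admissible split can exist only if $\gamma\le1/i$, and then
$$1-i\gamma\le(1-2\gamma)\rho^{i-2}=\rho^i(1-\gamma^2/\rho^2).$$
Hölder's inequality gives
$$\sum_jr_j^p\le(1-\gamma^2/\rho^2)^p<1.\tag{5}$$
So Lemma 7 applies to all trees with admissible splits.

The following two lemmas describe how much of a band the adversary can keep near position zero. They are proved in Section 5.2.

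**Lemma 11.** In any tree or binary plan with admissible splits, and for $0<M\le1/2$,
$$\sum_{v\in\mathrm{Band}(M)}W_v^p(1+L_v^2)^{-2\kappa}\le C(\ln(1/M))^{-\kappa}.$$

**Lemma 12.** For every sufficiently small $M$ there is a binary plan that has

1. an antichain $\mathcal A$ of at least $cM^{-p}(\ln(1/M))^{-\kappa}$ nodes, each with $W_v<M$ and $e_v\ge cM$; and
2. at least $cM^{-p}$ nodes of weight at least $8M$.

*Proof of Theorem 9.* We may assume in the upper bounds that the final error is positive.

*Upper bound in 1.* Let $M$ be the largest final leaf weight. A leaf in $\mathrm{Band}(\rho^kM)$ has
$$e_v=W_ve^{-|L_v|}\le C(\rho^kM)^{1-p}\,W_v^p(1+L_v^2)^{-2\kappa}.$$
Summing Lemma 11 over $k\ge0$ bounds the error by $O(M^{1-p}(\ln(1/M))^{-\kappa})$. By (4), this is $O(t^{-\alpha}(\ln t)^{-\kappa})$.

*Lower bound in 1.* Choose $M$ with $cM^{-p}=t$ in Lemma 12, and apply Lemma 8. In the resulting instance, at least $t$ nodes have weight at least $4M$, while the nodes of $\mathcal A$ have weight below $2M$. Before each of the $t$ steps, one of the heavy nodes is unexpanded, so it or an ancestor is a leaf of weight at least $4M$. Thus no node of $\mathcal A$ is expanded. By Fact 1 the error is $\Omega(M|\mathcal A|)=\Omega(t^{-\alpha}(\ln t)^{-\kappa})$.

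*Upper bound in 2.* Let $\lambda$ be the largest final leaf error. The total error is at most $(t+1)\lambda$. Each internal node has $e_v\ge\lambda$, and hence $W_v\ge\lambda$ and $|L_v|\le\ln(W_v/\lambda)$. In particular, Lemma 7 gives $\lambda=O(t^{-1/p})$.

Suppose $\lambda\rho^{-k}\le\sqrt\lambda$. By Lemma 11, the number of internal nodes in $\mathrm{Band}(\lambda\rho^{-k})$ is at most
$$C(1+k^2)\rho^{kp}\lambda^{-p}(\ln(1/\lambda))^{-\kappa}.$$
The remaining internal nodes have weight above $\rho\sqrt\lambda$, so there are $O(\lambda^{-p/2})$ of them. Summing gives $t=O(\lambda^{-p}(\ln(1/\lambda))^{-\kappa})$. Hence $\lambda=O((t\ln^\kappa t)^{-1/p})$, and the bound follows from $1/p=1+\alpha$.

*Lower bound in 2.* Choose $M=\Theta((t\ln^\kappa t)^{-1/p})$ so that $|\mathcal A|\ge2t$. Lemma 8 and Fact 1 give error $\Omega(tM)$ for every greedy tree with at most $t$ internal nodes. □

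*Proof of Theorem 10.* The algorithm makes at least $(s-1)/(K-1)$ steps. The upper bound in Theorem 9(1) used only admissibility and the heaviest-leaf rule, so it applies here. If all hypotheses are binary, **TOPDOWN-M** is **TOPDOWN** with $t=s-1$, which gives the lower bound. □

### 5.2 The cost of steering

Put
$$\ell=\operatorname{arcosh}(1/\rho),\qquad \theta=\tanh\ell=\sqrt{1-\rho^2},\qquad \tau=\ln(2/\rho),\qquad \mu=p\ell-\theta=\ell(p-\omega).$$
The binary equal split has steps $\pm\ell$.

Let $\mathcal N$ be a standard normal variable. For $m\in\{1,2\}$, $n\ge1$ and real $z$, define
$$\phi(z)=(1+z^2)^{-m},\qquad U(n,z)=\mathbb E\,\phi\big(z+\ell\sqrt{n/\tau}\,\mathcal N\big),\qquad F=U^{2\kappa},\qquad g=\ln F.$$
The function $U$ solves the heat equation $\tau U_n=\frac{\ell^2}2U_{zz}$. By the definition (1) of $\kappa$, this becomes
$$\tau g_n=\frac{\ell^2}2(g_{zz}+g_z^2)+\frac{\mu^2}{2p(1-p)}\,g_z^2.\tag{6}$$

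Write $\xi=n^{-2/5}$. Proposition 14 in the Appendix gives, uniformly in $z$,
$$|\partial_n^i\partial_z^kg|\le C\xi^{2i+k}\qquad(1\le2i+k\le4).\tag{7}$$

**Lemma 13.** There are constants $n_0$ and $C$, with $Cn_0^{-6/5}\le1/2$, such that the following hold for all $n\ge n_0$ and all $z$.

1. Every admissible split satisfies
$$\sum_{j:\,n+\ln r_j\ge n_0}r_j^pF(n+\ln r_j,z+\ell_j)\le(1+Cn^{-6/5})F(n,z).$$
2. Some binary split with $r_1+r_2=\rho$ and $r_1,r_2\ge\rho/4$ satisfies
$$\sum_jr_j^pF(n+\ln r_j,z+\ell_j)\ge(1-Cn^{-6/5})F(n,z).$$

*Proof.* We first treat binary splits close to the equal split. Write
$$r_1=\tfrac\rho2e^{-d}(1+u),\qquad r_2=\tfrac\rho2e^{-d}(1-u),\qquad d\ge0,$$
and order the branches so that $\ell_1>0>\ell_2$. The identity $r_2^2=(1-a_1)(1-b_1)$ and its counterpart give
$$\cosh\ell_1=\frac{1+r_1^2-r_2^2}{2r_1},\qquad \cosh\ell_2=\frac{1+r_2^2-r_1^2}{2r_2}.$$
Conversely, these formulas define a split for all small $u$ and $d$, and its steps depend smoothly on $(u,d)$.

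At $d=0$ we have $\cosh\ell_1=(1+\rho^2u)/(\rho(1+u))$. Differentiating, and using the symmetry $u\mapsto-u$, we get
$$\ell_1=\ell-\theta u+O(u^2+d),\qquad \ell_2=-\ell-\theta u+O(u^2+d).$$
Also $r_j^p=\frac12e^{-pd}(1\pm u)^p$. Therefore
$$\begin{aligned}
\textstyle\sum_jr_j^p&=1-pd-\tfrac{p(1-p)}2u^2+O(d^2+du^2+|u|^3),\\
\textstyle\sum_jr_j^p\ell_j&=\mu u+O(u^2+d),\\
\textstyle\sum_jr_j^p\ell_j^2&=\ell^2+O(|u|+d),\\
\textstyle\sum_jr_j^p\ln r_j&=-\tau+O(|u|+d).
\end{aligned}$$

Both $\ell_j$ and $\ln r_j$ are bounded here. By (7) and Taylor's theorem,
$$\frac{F(n+\ln r_j,z+\ell_j)}{F(n,z)}=1+g_z\ell_j+\tfrac12(g_{zz}+g_z^2)\ell_j^2+g_n\ln r_j+O(\xi^3).$$
Multiply by $r_j^p$, sum over $j$, and use (6). With $u^*=\mu g_z/(p(1-p))=O(\xi)$, we obtain
$$\sum_jr_j^p\frac{F(n+\ln r_j,z+\ell_j)}{F(n,z)}=1-pd-\frac{p(1-p)}2(u-u^*)^2+O\big(d(d+|u|+\xi)+(|u|+\xi)^3\big).\tag{8}$$

Taking $d=0$ and $u=u^*$ proves part 2, since $\xi^3=n^{-6/5}$.

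For part 1, note that $(|u|+\xi)^3=O(|u-u^*|^3+\xi^3)$. If $|u|$ and $d$ are below a small constant and $n_0$ is large, the two negative terms in (8) absorb every error term except $O(\xi^3)$. This proves part 1 in a fixed neighbourhood of the equal split.

By compactness and (5), all other admissible splits have $\sum_jr_j^p\le1-c$. By uniform continuity there is $\eta\in(0,p/4)$ such that they all satisfy $\sum_jr_j^{p-2\eta}\le1$. Enlarge $n_0$ so that $|g_z|,|g_n|\le\eta$ for $n\ge n_0$.

Since $r_je^{|\ell_j|}=\max(a_j,b_j)\le1$, we have $|\ell_j|\le|\ln r_j|$. Each child in the sum of part 1 therefore has
$$F(n+\ln r_j,z+\ell_j)\le r_j^{-2\eta}F(n,z),$$
and part 1 follows. □

*Proof of Lemma 11.* Take $m=1$. For nodes with $W_v>\rho M$, put
$$n_v=n_0+\ln\frac{W_v}{\rho M},\qquad \Pi_v=W_v^pF(n_v,L_v).$$
If the root is not such a node, the band is empty.

Along a path, $n_v$ falls by at least $\ln(1/\rho)$ at each step. So the product of the factors $1+Cn_v^{-6/5}$ along any path is bounded by a constant. Since the band is an antichain, Lemma 13(1) and induction give
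$$\sum_{v\in\mathrm{Band}(M)}\Pi_v\le C\,\Pi_{\rm root}.$$

On the band $n_v$ is bounded, so Proposition 14 gives $F(n_v,L_v)\ge c(1+L_v^2)^{-2\kappa}$. It also gives $\Pi_{\rm root}\le CW_{\rm root}^p\,n_{\rm root}^{-\kappa}$. If $W_{\rm root}\ge\sqrt M$, then $n_{\rm root}\ge\frac12\ln(1/M)$. Otherwise $W_{\rm root}^p\le M^{p/2}$. In both cases $\Pi_{\rm root}=O((\ln(1/M))^{-\kappa})$. □

*Proof of Lemma 12.* Use the equal split at the root and throughout its first subtree. At depth $i$ this subtree has $2^{i-1}$ nodes of weight $\frac12\,2^{-i/p}$, which gives part 2.

In the second subtree, take $m=2$ and put $n_v=n_0+\ln(W_v/M)$. As long as $W_v\ge M$, use the split of Lemma 13(2) at $(n_v,L_v)$. Let $\mathcal A_0$ consist of the first node of weight below $M$ on each path of this subtree. From these nodes on, use equal splits. The weights in $\mathcal A_0$ lie in $[\rho M/4,M)$.

The product of the factors $1-Cn_v^{-6/5}$ along any path is bounded below by a positive constant. The root of this subtree has weight $\rho/4$ and position $-\ell$. Lemma 13(2) and Proposition 14 therefore give
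$$\sum_{v\in\mathcal A_0}W_v^p(1+L_v^2)^{-4\kappa}\ge c(\ln(1/M))^{-\kappa}.\tag{9}$$

A constant number of bands covers $\mathcal A_0$. By Lemma 11, the nodes with $|L_v|>A$ contribute at most $C(1+A^2)^{-2\kappa}(\ln(1/M))^{-\kappa}$ to (9). For a large constant $A$, this is at most half of the right side of (9).

Let $\mathcal A=\{v\in\mathcal A_0:|L_v|\le A\}$. Each term of (9) is at most $M^p$, so $|\mathcal A|=\Omega(M^{-p}(\ln(1/M))^{-\kappa})$. Each node of $\mathcal A$ has $e_v\ge e^{-A}\rho M/4$. □

## References

[1] T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics*, 31(1):165–197, 1960.

[2] S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26(3):1467–1494, 2016.

[3] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31(4):1015–1027, 1960.

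[4] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[5] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *Proceedings of the 9th Annual Conference on Computational Learning Theory*, pages 325–332, 1996.

[6] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19, 2014.

[7] K. Hatano. Analyses of multi-way branching decision tree boosting algorithms. Tokyo Institute of Technology, May 2001.

[8] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[9] Y. Mansour and D. McAllester. Boosting with multi-way branching in decision trees. In *Advances in Neural Information Processing Systems 12*, pages 300–306, 2000.

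[10] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[11] E. Takimoto and A. Maruoka. On the boosting algorithm for multiclass functions based on information-theoretic criterion for approximation. In *Discovery Science*, LNAI 1532, pages 256–267, 1998.

[12] T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance and Stochastics*, 5(1):61–82, 2001.

## 6 Appendix

**Proposition 14.** For $m\in\{1,2\}$, the functions of Section 5.2 have the following properties.

1. $F(n,z)\le Cn^{-\kappa}$ for all $z$, and $F(n,z)\ge cn^{-\kappa}$ for $|z|\le\ell$.
2. For $n$ in any fixed bounded interval, $F(n,z)=\Theta((1+z^2)^{-2\kappa m})$ uniformly in $z$.
3. The derivative bounds (7) hold.

*Proof.* The density of $z+\ell\sqrt{n/\tau}\,\mathcal N$ is $O(n^{-1/2})$ everywhere. If $|z|\le\ell$, it is $\Omega(n^{-1/2})$ on $[-1,1]$. Since $\phi$ is positive and integrable, part 1 follows.

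The inequality $1+(z+w)^2\le2(1+z^2)(1+w^2)$ gives
$$(2+2w^2)^{-2}\le\frac{\phi(z+w)}{\phi(z)}\le(2+2w^2)^2.$$
Hence $cn^{-2}\phi(z)\le U(n,z)\le Cn^2\phi(z)$, which proves part 2.

For part 3, put $D=\phi(z+\ell\sqrt{n/\tau}\,\mathcal N)/U(n,z)$. Then $\mathbb ED=1$, and the bounds above give $D\le Cn^4(1+\mathcal N^2)^2$. So $\mathbb E[D(1+|\mathcal N|)^{40}]\le Cn^4$. Jensen's inequality under the density $D$ now yields
$$\mathbb E[D(1+|\mathcal N|)^k]\le Cn^{k/10}\qquad(k\le4).$$
Differentiating the Gaussian kernel gives
$$\frac{\partial_z^kU}{U}=\big(\ell\sqrt{n/\tau}\big)^{-k}\,\mathbb E[D\,\mathrm{He}_k(\mathcal N)],$$
where $\mathrm{He}_k$ is the Hermite polynomial of degree $k$. Thus $|\partial_z^kU|\le Cn^{-2k/5}U$.

By the heat equation, one derivative in $n$ is a constant multiple of two derivatives in $z$. So $\partial_n^i\partial_z^k\ln U$ is a fixed linear combination of products of ratios $\partial_z^jU/U$ whose orders sum to $2i+k$. This proves (7). □

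**Proposition 15.** For $K=2$ and every $0<\gamma<1$, we have $0<\kappa<1/2$.

*Proof.* By (1) it suffices to show that $\omega\ne p$. Here $\omega=(\tanh\ell)/\ell$ and $p=\ln2/\ln(2\cosh\ell)$. The function $\tanh\ell\cdot\ln(2\cosh\ell)-\ell\ln2$ vanishes at $\ell=0$. For $\ell>0$ its derivative is
$$(1-\tanh^2\ell)\ln(2\cosh\ell)+\tanh^2\ell-\ln2\ \ge\ (1-\ln2)\tanh^2\ell>0.$$
So the function is positive for $\ell>0$, which means that $\omega>p$. □
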